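# What Does a Wasserstein Isometry Identify? Minimax Synthetic Controls for Scalar Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) builds distributional synthetic controls from mixtures of donors. The justification is that outcome laws are images of latent laws under scaled isometries of the Wasserstein-1 distance. We determine what this assumption identifies when the outcome is scalar. It does not justify mixing: the worst-case error of any convex weighting equals the weighted distance from the treated unit to the donors, however good the pre-treatment fit. It does imply a conservation law for the areas of the cells cut out by the units' distribution functions. This law yields the exact minimax risk for every pre-treatment panel, and an explicit rule attaining it. With $n$ units, one treated at random, and pre-treatment outcomes in $[0,1]$, the largest possible minimax risk is $(1+o(1))\log_2 n/(2n)$. No convex hull condition is needed. The best convex weights achieve only the order $1/\log n$. A polynomial-time estimator retains the order $\log n/n$, up to sampling error.

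## 1 Introduction

The synthetic control method predicts the untreated outcome of one unit by a weighted average of others (Abadie, Diamond and Hainmueller, 2010). Its distributional versions average quantile functions (Gunsilius, 2023) or probability measures (Liu, 2026). Both appeal to a distributional form of parallel trends: the passage of time multiplies all Wasserstein distances by a common factor.

This assumption concerns distances, whereas the estimators concern averages. For the Wasserstein-1 distance $W_1$, one does not determine the other. Liu's recovery theorem uses, in the first step of its proof, that the dynamics commute with mixing. That property does not follow from the isometry, and Section 6 gives a three-unit counterexample to the theorem as stated. We therefore ask what the isometry does identify, and what the best counterfactual is when nothing else is assumed.

We answer both questions for scalar outcomes and an arbitrary latent space. Draw the distribution functions of all $n$ units in one picture, and label each point by the way it splits the units into those above it and those below it. We prove that the area carrying each label is constant over time, up to the common scale factor. Pairwise distances give $\binom n2$ conserved quantities. This law gives $2^{n-1}-1$, and there are no others.

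The law suggests treating counterfactual prediction as classification. Before treatment, we learn on which side of the treated curve a point tends to lie, given its position relative to the donor curves. After treatment, we apply the same classifier to the new donor curves. This *cell rule* is exactly minimax. Under random assignment, with pre-treatment outcomes in $[0,1]$, the guarantees compare as follows.

| Counterfactual | Worst-case mean $W_1$ error, per unit of scale |
|---|---|
| Best convex mixture or quantile average | $\Theta(1/\log n)$ |
| Cell rule (optimal among all rules) | $(1+o(1))\log_2 n/(2n)$ |

To guarantee error $\varepsilon$, convex weighting thus needs exponentially many donors in $1/\varepsilon$. The cell rule needs of order $\varepsilon^{-1}\log(1/\varepsilon)$.

Section 2 discusses earlier work. Section 3 presents the model and the conservation law, and Section 4 defines the estimators. Section 5 gives their risk. Section 6 works through two examples, and Section 7 concludes. Proofs are in the appendices.

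## 2 Literature Review

Our work draws on three literatures. The first is synthetic controls. Gunsilius (2023) introduced identification through scaled isometries for the Wasserstein-2 distance. The $W_1$ model studied here is Liu's. The weighted distance to the donors appears as a measure of interpolation bias in Kellogg et al. (2021), and its squared version is the penalty of Abadie and L'Hour (2021). We show that in this model it is the exact worst-case error. Evaluation under random assignment follows Bottmer et al. (2024).

The second concerns isometries. Gehér, Titkos and Virosztek (2020) classified the isometries of $W_1$ over the line and the interval. They found the *flip*, which exchanges distribution and quantile functions on $[0,1]$ and does not preserve mixtures. Lenze (2026) classifies surjective isometries of $W_p$ over geodesic spaces for $p>1$. Our maps need not be surjective, and we seek their invariants on finitely many laws. The proof of the conservation law adapts two known ideas. One is the representation of projective metrics by measures on hyperplanes (Alexander, 1988). The other is the reduction of geodesic-preserving maps into $L^1$ to half-space cuts (Cheeger and Kleiner, 2010).

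The third is leave-one-out prediction. Our risk turns out to be a weighted edge count in the one-inclusion graph of Haussler, Littlestone and Warmuth (1994), which we bound using the inequality of Han (1978). The sample estimator uses a standard exponential-weights argument; see Qian and Xu (2026) and Gao and Qian (2026) for recent leave-one-out bounds. Rearrangement of non-monotone estimates follows Chernozhukov, Fernández-Val and Galichon (2010). To our knowledge, the exact risk formulas and sharp rates below are new.

## 3 The Econometric Framework

### 3.1 Setup and Notation

There are $n\ge3$ units. Periods $t\le0$ precede treatment, and period $1$ follows it. Let $P_{it}$ be the law of unit $i$'s *untreated* outcome. Write $\mathcal P_1(\mathcal Z)$ for the laws with finite first moment on a Polish metric space $\mathcal Z$. We maintain Liu's two assumptions throughout.

**Assumption 1 (Latent Laws).** There are $\mu_1,\dots,\mu_n\in\mathcal P_1(\mathcal Z)$ and maps $\mathcal T_t:\mathcal P_1(\mathcal Z)\to\mathcal P_1(\mathbb R)$ with $P_{it}=\mathcal T_t\mu_i$.

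**Assumption 2 (Scaled Isometry).** For each $t$ there is $\kappa_t>0$ such that $W_1(\mathcal T_t\mu,\mathcal T_t\mu')=\kappa_tW_1(\mu,\mu')$ for all $\mu,\mu'$.

We normalize $\kappa_0=1$ and write $\kappa=\kappa_1$. A *continuation* is any map $\mathcal T_1$ satisfying Assumption 2.

**Remark 1.** If each $\mathcal T_t$ is required to be the push-forward by a map of points, it commutes with mixing and Liu's conclusion holds. But Assumption 2, applied to Dirac masses, then makes every period an affine transformation of period $0$. Changes of shape require the general maps above.

When unit $i$ is treated, a *rule* produces an estimate $\widehat P_i$ of $P_{i1}$. It may use all pre-treatment laws and the laws $P_{j1}$ for $j\ne i$. Its loss is
$$L_i=W_1(\widehat P_i,P_{i1})/\kappa .$$

On the strip $\Omega=\mathbb R\times(0,1)$, put $b_P(x,u)=\mathbf 1\{u\le F_P(x)\}$, where $F_P$ is the distribution function of $P$. Then
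$$W_1(P,P')=\int_\Omega|b_P-b_{P'}|. \tag{1}$$
The *pattern* at time $t$ is the map $B_t=(b_{P_{1t}},\dots,b_{P_{nt}}):\Omega\to\{0,1\}^n$.

For a binary vector $v$, let $\bar v$ be its complement and $|v|$ its number of ones. Let $v^i$ be $v$ with coordinate $i$ flipped, and $v_{-i}$ be $v$ with that coordinate removed. Let $d$ denote Hamming distance. The *cell areas* are
$$m_t(v)=\operatorname{area}\{\omega\in\Omega:B_t(\omega)\in\{v,\bar v\}\}.$$
They are infinite for the two constant vectors and finite otherwise.

### 3.2 Structural Identification

**Theorem 1 (Conservation of Cell Areas).** *For all $t$ and $v$, $m_t(v)=\kappa_tm_0(v)$. Conversely, if $(P_i)_{i\le n}$ and $(P_i')_{i\le n}$ have the same cell areas, there are isometric embeddings $S,S'$ of $\mathcal P_1(\mathbb R)$ into itself with $SP_i=S'P_i'$ for all $i$.*

**Proof.** See Appendices A and B.2.

By the converse, every statistic of $n$ laws that is invariant under isometric embeddings is a function of the cell areas. We use the first part in the following form. If $\phi:\{0,1\}^n\to[0,\infty)$ satisfies $\phi(v)=\phi(\bar v)$ and vanishes at the constant vectors, then
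$$\int_\Omega\phi(B_1)=\kappa\int_\Omega\phi(B_0). \tag{2}$$

### 3.3 Comparison with Weighted Averages

**Theorem 2 (Irrelevance of Pre-treatment Fit).** *Fix the latent laws and the pre-treatment maps. For convex weights $\lambda$ on the units $j\ne i$, let $\widehat P_i=\sum_j\lambda_jP_{j1}$. Under every continuation,*
$$L_i\le\sum_{j\ne i}\lambda_jW_1(P_{i0},P_{j0}).$$
*There is one continuation under which equality holds for all $i$ and all $\lambda$. The same statements hold if $\widehat P_i$ averages quantile functions.*

**Proof.** See Appendix B.3.

The worst-case error does not depend on how well the average fits before treatment. Among convex weightings, the nearest single donor is minimax, even if the weights may be chosen after seeing period $1$.

## 4 Estimation and Computation

### 4.1 The Cell Rule

We first turn a predicted indicator into a law. Let $\hat b:\Omega\to[0,1]$ be measurable and at finite $L^1$ distance from some $b_P$. Put
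$$G(x)=\int_0^1\hat b(x,u)\,du,\qquad \widehat Q(u)=\int_{\mathbb R}\big(\mathbf 1\{G(x)<u\}-\mathbf 1\{x<0\}\big)\,dx .$$
Let $\Pi(\hat b)$ be the law of $\widehat Q$ at a uniform point of $(0,1)$.

**Lemma 1.** *For every $P\in\mathcal P_1(\mathbb R)$, $W_1(\Pi(\hat b),P)\le\int_\Omega|\hat b-b_P|$.*

**Proof.** See Appendix B.1.

Given a donor pattern $y\in\{0,1\}^{n-1}$, there are two vectors $v$ with $v_{-i}=y$. Let $g_i(y)$ be the $i$th coordinate of the one with the larger area $m_0(v)$. Break ties so that $g_i$ is *self-dual*, meaning that $g_i(\bar y)=1-g_i(y)$. The cell rule is
$$\widehat P_i=\Pi\big(g_i(B_{1,-i})\big).$$
The area that $g_i$ misclassifies in period $0$ is
$$R_i=\frac14\sum_{v\in\{0,1\}^n}\min\{m_0(v),m_0(v^i)\}. \tag{3}$$
The factor $1/4$ arises because $v$, $\bar v$, $v^i$ and $\bar v^i$ give the same term. No self-dual function misclassifies a smaller area.

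### 4.2 Estimation from Micro-Samples

Small cells are sensitive to sampling error, so with data we smooth the rule. Suppose period-$0$ outcomes lie in $[0,1]$. Let $\widetilde P_{jt}$ be estimates of $P_{jt}$, with patterns $\widetilde B_t$.

**Algorithm 1.**

1. Let $\mathcal H$ consist of the vectors $\widetilde B_0(k/n,u)$ for $0\le k<n$ and $u\in(0,1)$, their complements, and the two constant vectors.
2. Let $w$ be the average of the uniform distribution on $\mathcal H$ and the uniform distribution on the two constants.
3. If $y\in\{0,1\}^{n-1}$ is constant, let $\tilde g_i(y)$ be its common value. Otherwise put
$$\tilde g_i(y)=\frac{\sum_{h\in\mathcal H}h_i\,w(h)\,2^{-d(h_{-i},y)}}{\sum_{h\in\mathcal H}w(h)\,2^{-d(h_{-i},y)}} .$$
4. Return $\widehat P_i=\Pi(\tilde g_i(\widetilde B_{1,-i}))$.

For fixed $x$, the patterns form a chain as $u$ varies. Hence $|\mathcal H|\le2n^2$, and with empirical distributions the algorithm runs in polynomial time. It has no tuning parameter and does not use $\kappa$.

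## 5 Mathematical Properties

### 5.1 Exact Minimax Risk

**Theorem 3 (Exact Minimax Risk).** *Fix the latent laws and the pre-treatment maps. The cell rule satisfies $L_i\le R_i$ under every continuation. For every probability vector $\pi$ of treatment assignment,*
$$\inf_{\text{rules}}\ \sup_{\mathcal T_1}\ \sum_i\pi_iL_i=\sum_i\pi_iR_i .$$
*In particular, $P_{i1}$ is point identified under every continuation if and only if $b_{P_{i0}}$ is almost everywhere a self-dual Boolean function of the donors' indicators.*

**Proof.** See Appendix B.4.

Further pre-treatment periods therefore do not lower the risk. Any two distinct donors reveal $\kappa$, so the rule comes with an observable ball, of radius $\kappa R_i$, that contains the counterfactual.

### 5.2 Sharp Rates in the Number of Units

Let treatment be assigned uniformly. Taking suprema over all period-$0$ laws on $[0,1]$, define
$$\rho_n=\sup\frac1n\sum_iR_i,\qquad \beta_n=\sup\frac1n\sum_i\min_{j\ne i}W_1(P_{i0},P_{j0}).$$
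By Theorems 3 and 2, these are the best uniform guarantees of arbitrary rules and of convex weightings, respectively.

**Theorem 4 (Sharp Rate).** *As $n\to\infty$,*
$$\log_2n-2\log_2\log_2n-O(1)\ \le\ 2n\rho_n\ \le\ \log_2n+\log_2\log_2n+O(1).$$

**Proof.** See Appendix C.1.

**Theorem 5 (Rate of Convex Weighting).** *We have $\beta_n=\Theta(1/\log n)$. The lower bound is attained by a panel in which all but $\sqrt n$ units are exact mixtures of the others, both in latent law and before treatment. It is attained with $\kappa=1$ and outcomes in $[0,1]$ in every period.*

**Proof.** See Appendix C.2.

### 5.3 Finite-Sample Guarantee

**Theorem 6 (Sampling Error).** *Suppose that all $P_{j0}$ and $\widetilde P_{j0}$ are supported in $[0,1]$. Put $\epsilon_t=n^{-1}\sum_jW_1(\widetilde P_{jt},P_{jt})$. Then Algorithm 1 satisfies*
$$\frac1n\sum_iW_1(\widehat P_i,P_{i1})\le\kappa\,\frac{4\log_2n+7}{n}+2\kappa\epsilon_0+8\epsilon_1 .$$

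**Proof.** See Appendix C.3.

Here $\widetilde P_{j1}$ is the estimate that would be available if $j$ were a donor. The rule for unit $i$ does not use $\widetilde P_{i1}$.

The bound is deterministic, so it also covers unit-specific shocks that violate the model. With $N$ independent draws per unit, $\mathbb E\epsilon_t\le N^{-1/2}\max_j\int\sqrt{F_{P_{jt}}(1-F_{P_{jt}})}$. When these integrals and $\kappa$ are bounded, the mean error is $O(\log n/n+N^{-1/2})$.

## 6 Examples

In both examples $\mathcal Z=\mathbb R$ and $\mathcal T_t$ is the identity for $t\le0$.

**Perfect fit without recovery.** Let the donors be $\delta_0$ and $\delta_1$, and let the treated law be their equal mixture. Let $\mathcal T_1$ replace each quantile function $Q(u)$ by $Q(u)+u$. This is an isometry, and an instance of the quantile difference-in-differences model (see Athey and Imbens, 2006). All stated hypotheses of Liu's recovery theorem hold. Yet the synthetic control is uniform on $[0,2]$, while the counterfactual is uniform on $[0,\frac12]\cup[\frac32,2]$. Their distance is $1/4$.

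**Recovery without fit.** Let the donors be $\frac12(\delta_1+\delta_2)$, $\frac12(\delta_0+\delta_2)$ and $\delta_1$. Let the treated law be $\frac12(\delta_0+\delta_1)$. It is not a mixture of the donors, and every convex weighting has worst-case loss at least $1/2$. However, its indicator is the sum modulo $2$ of the three donor indicators. This function is self-dual, so the cell rule recovers the counterfactual exactly under every continuation.

## 7 Conclusion

For scalar outcomes, a scaled $W_1$ isometry conserves cell areas. It gives pre-treatment fit no value in the worst case, but it determines the counterfactual to within $(1+o(1))\log_2n/(2n)$ on average over units. A researcher who uses mixture weights needs a separate assumption, such as dynamics that commute with mixing.

Our lower bounds are worst-case statements over all continuations. The maps used in Theorem 3 reorder regions of the strip and have unbounded range, so further restrictions on the dynamics could reduce the risk. We have not treated vector outcomes.

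## Appendix A: Proof of the Conservation Law

We use the injectivity of the cosine transform (Schneider, 2014, Section 3.5). It states that a finite signed measure $\theta$ on unit vectors modulo sign is determined by the function $y\mapsto\int|\langle\xi,y\rangle|\,\theta(d\xi)$.

Let
$$U=\Big\{a\in\mathbb R^{n-1}:a_j>0,\ \sum_ja_j<1\Big\},\qquad \mu_a=\mu_n+\sum_{j<n}a_j(\mu_j-\mu_n).$$
By Kantorovich–Rubinstein duality, $W_1(\mu_a,\mu_{a'})=q(a-a')$ for a seminorm $q$.

Fix $t$. Write $b_a=b_{\mathcal T_t\mu_a}$, and let $\ell$ be area divided by $\kappa_t$. By (1),
$$\ell\{b_a\ne b_{a'}\}=q(a-a'). \tag{4}$$
We show that $q$ determines $m_t/\kappa_t$. Since $q$ does not depend on $t$, this proves the first part of Theorem 1.

**Step 1: Points of the strip induce half-spaces.** Let $D$ be the set of rational points of $U$. If $c\in D$ lies between $a,a'\in D$, then $q(a-c)+q(c-a')=q(a-a')$. By (4), the set $\{b_a=b_{a'}\ne b_c\}$ is null. Discard these countably many null sets.

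For each remaining $\omega$, the sets $D_e=\{a\in D:b_a(\omega)=e\}$, $e=0,1$, are closed under rational convex combinations. Their convex hulls are disjoint. Indeed, a common point would give a solution of a finite rational system of linear equations and inequalities. That system would have a rational solution, giving a point of $D_0\cap D_1$.

Let $\Omega^*$ be the set of $\omega$ for which both $D_0$ and $D_1$ are nonempty. For such $\omega$, a hyperplane $H(\omega)$ weakly separates them, and it meets $U$. The points of $D$ in one open half-space belong to $D_0$, and those in the other belong to $D_1$. Thus $H(\omega)$ meets an open ball $O\subset U$ exactly when $a\mapsto b_a(\omega)$ is nonconstant on $O\cap D$. This shows that $H(\omega)$ is unique and measurable in $\omega$. Let $\nu$ be the image of $\ell|_{\Omega^*}$ under $H$.

**Step 2: The measure $\nu$ represents $q$.** A hyperplane meeting the interior of a simplex strictly separates two of its vertices. If the vertices $a_1,\dots,a_n$ lie in $D$, then (4) bounds the $\nu$-measure of such hyperplanes by $\sum_{i<j}q(a_i-a_j)$.

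Taking simplices that increase to $U$ shows that $\nu$ is finite. Taking simplices that shrink to a point shows that $\nu\{H\ni a\}=0$ for each $a\in U$. Consequently
$$\nu\{H\text{ strictly separates }a\text{ and }a'\}=q(a-a'). \tag{5}$$
This holds first on $D$, and then on $U$ by dominated convergence.

**Step 3: The seminorm determines $\nu$.** Let $\xi_H$ be the unit normal of $H$, up to sign. Take $\varphi\in C_c(U)$ and $y\in\mathbb R^{n-1}$. For small $\delta>0$, apply (5) with $a'=a+\delta y$ and integrate against $\varphi(a)\,da/\delta$.

For fixed $H$, the relevant points $a$ form a slab bordering $H$, of width $\delta|\langle\xi_H,y\rangle|$. Letting $\delta\to0$, bounded convergence gives
$$\int|\langle\xi_H,y\rangle|\Big(\int_H\varphi\Big)\nu(dH)=q(y)\int_U\varphi . \tag{6}$$

Let $M$ be the image of $\nu(dH)\operatorname{vol}_{H\cap U}(da)$ under $(H,a)\mapsto(\xi_H,a)$. By (6) and injectivity of the cosine transform, the first marginal of $\varphi M$ is $(\int\varphi)\,\theta$. Here $\theta$ is the unique measure with cosine transform $q$. Hence $M=\theta\otimes da$, which depends only on $q$.

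The image of $M$ under $(\xi,a)\mapsto a+\xi^\perp$ is $\operatorname{vol}(H\cap U)\,\nu(dH)$. The density $\operatorname{vol}(H\cap U)$ is positive, so $\nu$ depends only on $q$.

**Step 4: Passage to the units.** Let $a_1,\dots,a_n\in D$, and let $v$ be nonconstant. By Steps 1 and 2, $\ell\{(b_{a_i})_i\in\{v,\bar v\}\}$ is the $\nu$-measure of the hyperplanes strictly separating $\{a_i:v_i=0\}$ from $\{a_i:v_i=1\}$. It therefore depends only on $q$.

Let each $a_i$ tend to the vertex of $\overline U$ representing $\mu_i$. By (1) and Assumption 2, $b_{a_i}\to b_{P_{it}}$ in $L^1$. So this measure tends to $m_t(v)/\kappa_t$. ∎

## Appendix B: Least Favorable Dynamics

### B.1 Proof of Lemma 1

The formula for $\widehat Q$, with $F_P$ in place of $G$, gives the quantile function $Q_P$. Therefore
$$W_1(\Pi(\hat b),P)\le\int_0^1|\widehat Q-Q_P|\le\int_\Omega\big|\mathbf 1\{G(x)<u\}-\mathbf 1\{F_P(x)<u\}\big|=\int_{\mathbb R}|G-F_P|\le\int_\Omega|\hat b-b_P|.$$
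Finiteness of the right side also shows that $\widehat Q$ is well defined almost everywhere and integrable. ∎

### B.2 An Isometric Embedding, and the Converse in Theorem 1

Let $P_1,\dots,P_n\in\mathcal P_1(\mathbb R)$ have pattern $B$. A *tiling* is a sequence of disjoint open axis-parallel rectangles $C_k\subset\Omega$ with three properties: each has area $|C_k|\le1$, they cover $\Omega$ up to a null set, and $B$ is constant on each.

A tiling by dyadic squares exists. Indeed, the completed graphs of the distribution functions form a closed null set, off which $B$ is locally constant.

An *orientation* assigns to each tile a vector $c_k$, equal either to the value of $B$ on $C_k$ or to its complement. We require $c_{k1}=0$ for all but finitely many $k$.

Put $r_k=2^{-k^2}$ for $k\ge0$, and $h_k=r_{k-1}-r_k$ for $k\ge1$. Partition $[0,\infty)$ into consecutive intervals $I_k$ of length $|C_k|/h_k$.

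**Lemma 2.** *For every oriented tiling there is an isometric embedding $S:\mathcal P_1(\mathbb R)\to\mathcal P_1([0,\infty))$ such that*
$$1-F_{SP_i}=r_k+h_kc_{ki}\quad\text{on the interior of }I_k,\text{ for all }i,k. \tag{7}$$

*Proof.* Parametrize the horizontal side of $C_k$ linearly by $y\in(0,1)$. Let $G_k^P(y)$ be the fraction of the vertical section at $y$ on which $b_P=1$. It is nondecreasing in $y$. Put
$$H_k^P(y)=\begin{cases}G_k^P(1-y)&\text{if }c_k=B,\\[2pt]1-G_k^P(y)&\text{if }c_k=\bar B.\end{cases}$$
Then $H_k^P$ is nonincreasing with values in $[0,1]$, and $H_k^{P_i}\equiv c_{ki}$. The vertical sections of $\{b_P=1\}$ and $\{b_{P'}=1\}$ are nested, so
$$|C_k|\int_0^1|H_k^P-H_k^{P'}|=\int_{C_k}|b_P-b_{P'}|. \tag{8}$$

Parametrize $I_k$ linearly by $y$, and consider the function equal to $r_k+h_kH_k^P(y)$ on $I_k$. It is nonincreasing on $[0,\infty)$, is at most $1$, and tends to $0$. Its right-continuous version is the survival function of a law $SP$ on $[0,\infty)$, and (7) holds.

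The mean of $SP$ is
$$\sum_k\frac{r_k}{h_k}|C_k|+\sum_k|C_k|\int_0^1H_k^P .$$
The first sum is finite because $r_k/h_k=1/(2^{2k-1}-1)$. The second is finite by (8) with $P'=P_1$, since $H_k^{P_1}=0$ for all but finitely many $k$. Finally, summing (8) over $k$ gives $W_1(SP,SP')=W_1(P,P')$. ∎

For the converse in Theorem 1, tile the strip for each of the two tuples. For each class $\{v,\bar v\}$, the two families of tiles have the same total area. Lay their areas end to end, and cut the tiles vertically according to the common refinement. This matches the two tilings by a bijection preserving area and class.

List matched tiles in the same order, and orient all tiles so that $c_{k1}=0$. Then (7) gives $SP_i=S'P_i'$ for every $i$. ∎

### B.3 Proof of Theorem 2

The distance $W_1$ is the $L^1$ distance between distribution functions, and also between quantile functions. Convexity of the norm and Assumption 2 give the inequality in both cases.

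Apply Lemma 2 to the laws $P_{j0}$, and take $\mathcal T_1=S\circ\mathcal T_0$. Since $c_{ki}\in\{0,1\}$, the differences $c_{ki}-c_{kj}$ never take opposite signs as $j$ varies. By (7), the loss of the mixture is
$$\sum_k|C_k|\Big|c_{ki}-\sum_j\lambda_jc_{kj}\Big|=\sum_j\lambda_j\sum_k|C_k|\,|c_{ki}-c_{kj}|=\sum_j\lambda_jW_1(P_{i0},P_{j0}).$$

For $u\in(1-r_{k-1},1-r_k)$, the $u$-quantile of $SP_{j0}$ is $\inf I_k+|I_k|c_{kj}$. The same calculation therefore applies to quantile averages. ∎

### B.4 Proof of Theorem 3

**Step 1: Upper bound.** The function $\phi(v)=|g_i(v_{-i})-v_i|$ is invariant under complementation. It vanishes at the constant vectors, because their cells have infinite area. Lemma 1 and (2) give
$$\kappa L_i\le\int_\Omega\phi(B_1)=\kappa\int_\Omega\phi(B_0)=\kappa R_i.$$

**Step 2: A finite family of continuations.** Fix $\varepsilon>0$ and a dyadic tiling for the period-$0$ laws. We choose a finite set of tiles. In each nonconstant class, take enough tiles to approximate its area closely. In the constant class, take tiles whose total area exceeds every finite $m_0(v)$. Subdivide the chosen tiles into squares of a common area $s$, and list these $K$ squares first.

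For unit $i$ and each orbit $\{v,\bar v,v^i,\bar v^i\}$, match as many of these squares of class $\{v,\bar v\}$ as possible with squares of class $\{v^i,\bar v^i\}$. Let $p_i$ be the total number of pairs. By (3), a close enough approximation gives $p_is\ge R_i-\varepsilon$ for every $i$.

Let $\sigma$ range over all orderings and orientations of the first $K$ squares. Keep the other tiles fixed, oriented with $c_{k1}=0$. Lemma 2 gives continuations $S_\sigma\circ\mathcal T_0$ with $\kappa=1$. The intervals $I_k$ do not depend on $\sigma$.

**Step 3: Indistinguishable pairs.** Fix $i$. Given $\sigma$, exchange the positions of the two squares in every matched pair. Orient each so that the entries $c_{kj}$, $j\ne i$, at its new position are unchanged. This defines an involution $\sigma\mapsto\sigma'$, and it flips $c_{ki}$ at exactly $2p_i$ positions.

By (7), all donor laws agree under $\sigma$ and $\sigma'$, while
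$$W_1(S_\sigma P_{i0},S_{\sigma'}P_{i0})=2p_is .$$
A rule gives the same answer in the two cases, so its two losses sum to at least $2p_is$.

For uniformly distributed $\sigma$, the mean of $L_i$ is therefore at least $R_i-\varepsilon$. This holds for every $i$ under the same distribution of $\sigma$. Hence some $\sigma$ has $\sum_i\pi_iL_i\ge\sum_i\pi_iR_i-\varepsilon$. Let $\varepsilon\to0$.

**Step 4: Point identification.** If $R_i=0$, Step 1 recovers $P_{i1}$. If $R_i>0$, Step 3 gives two continuations with the same observables and different counterfactuals. Finally, $R_i$ is the least area misclassified by a self-dual function, so it vanishes exactly under the stated condition. ∎

## Appendix C: Proofs of the Rates

All logarithms and entropies in this appendix are to base $2$.

### C.1 Proof of Theorem 4

**Step 1: Reduction to edges of the cube.** Let $(x,u)$ be uniform on the unit square, and put $B=B_0(x,u)$. Let $V$ equal $B$ or $\bar B$ according to an independent fair coin, and let $p$ be its law. Outside the square the pattern is constant, so $m_0(v)=2p(v)$ for nonconstant $v$.

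By (3), $\sum_iR_i$ is half the sum of $\min\{m_0(v),m_0(v')\}$ over the edges $\{v,v'\}$ of $\{0,1\}^n$. An edge joining a constant vector to $v'$ contributes $p(v')$. Since $n\ge3$, these edges contribute at most $1$ in total. Thus
$$\sum_iR_i\le1+E(p),\qquad E(p)=\sum_{\text{edges }\{v,v'\}}\min\{p(v),p(v')\}.$$

**Step 2: Entropy bounds the edge sum.** The binary entropy of $z$ is at least $2\min\{z,1-z\}$. So a random vector $Y\in\{0,1\}^n$ with law $p'$ satisfies
$$2E(p')\le\sum_iH(Y_i\mid Y_{-i})\le\sum_iH(Y_i\mid Y_1,\dots,Y_{i-1})=H(Y).$$

Fix an integer $L\ge2$. For $0\le s<L$, put $K_s=\lfloor(|V|+s)/L\rfloor$, and apply this inequality to the law of $V$ given $K_s$. The edges on which $K_s$ is constant contribute to $E(p)$ at most
$$\tfrac12H(V\mid K_s)\le\tfrac12\big(H(V\mid|V|)+\log L\big).$$
Each edge has this property for exactly $L-1$ values of $s$. Averaging over $s$ gives
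$$2(1-1/L)E(p)\le H(V\mid|V|)+\log L. \tag{9}$$

**Step 3: Monotonicity bounds the entropy.** Put $X=\lfloor nx\rfloor$, and define
$$B^-=B_0(X/n,u),\qquad B^+=B_0((X+1)/n,u).$$
Then $B^-\le B\le B^+$ coordinatewise. By telescoping, $\Delta=|B^+|-|B^-|$ satisfies
$$\mathbb E\Delta=\frac1n\sum_i\big(F_{P_{i0}}(1)-F_{P_{i0}}(0)\big)\le1 .$$

A nonnegative integer variable with mean at most $1$ has entropy at most $2$, by comparison with the distribution $2^{-k-1}$. This applies to $|B|-|B^-|$ and to $|B^+|-|B|$.

Patterns on a vertical line form a chain. So $X$, $|B|$ and these two differences determine $B^-$ and $B^+$. After that, $B$ has at most $2^\Delta$ possible values. Therefore
$$H(B\mid|B|)\le\log n+2+2+1.$$

Revealing the coin costs one more bit, so $H(V\mid|V|)\le\log n+6$. Taking $L=\lceil\log n\rceil+1$ in (9) proves the upper bound.

**Step 4: Lower bound.** For large $n$, put
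$$D=\lfloor\log n-2\log\log n\rfloor,\qquad M=2^D,\qquad G=\lfloor n/D\rfloor .$$
Index $GD$ of the units by $(g,j)$, with $0\le g<G$ and $1\le j\le D$. Give the remaining units the law $\delta_0$.

For $0\le k<M$, let $k_j$ be the $j$th binary digit of $k$. Define
$$F_{(g,j)}(x)=\frac{k+g+k_j}{M+G}\quad\text{for }\frac kM\le x<\frac{k+1}M,$$
with value $0$ for $x<0$ and $1$ for $x\ge1$. These are distribution functions, since $k+k_j\le k+1$.

Consider the rectangle
$$\Big(\frac kM,\frac{k+1}M\Big)\times\Big(\frac{k+g}{M+G},\frac{k+g+1}{M+G}\Big).$$
On it, groups $g'<g$ have indicator $0$. Groups $g'>g$ and the remaining units have indicator $1$. Unit $(g,j)$ has indicator $k_j$.

For fixed $(g,j)$, flipping the $j$th digit of $k$ divides these $M$ rectangles into pairs whose patterns differ only at unit $(g,j)$. Any classifier errs on one rectangle of each pair. Hence
$$R_{(g,j)}\ge\frac M2\cdot\frac1{M(M+G)}=\frac1{2(M+G)}.$$
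Since $M\le n/\log^2n$ and $G\ge n/(2D)$, we have $DM/G\le2$. It follows that
$$\sum_iR_i\ge\frac{DG}{2(M+G)}\ge\frac D2\Big(1-\frac MG\Big)\ge\frac D2-1 .$$
The panel is feasible, with $\mathcal Z=\mathbb R$ and $\mathcal T_0$ the identity. ∎

### C.2 Proof of Theorem 5

Assume $n\ge16$.

**Step 1: Upper bound.** Put $K=\lfloor\frac14\log n\rfloor$. On $[0,1)$, every distribution function $F$ is within $L^1$ distance $2/K$ of the staircase $K^{-1}\lfloor KF(\lfloor Kx\rfloor/K)\rfloor$. There are at most $\binom{2K}K\le\sqrt n$ such staircases. So all but $\sqrt n$ units share a staircase with another unit, and $\beta_n\le4/K+n^{-1/2}$.

**Step 2: Lower bound.** Put $D=\lfloor\frac12\log n\rfloor$. For $z\in[0,1]^D$, let $P_z$ be the law on $[0,1]$ whose distribution function equals $(k-1+z_k)/D$ on $[(k-1)/D,k/D)$, for $1\le k\le D$. The map $z\mapsto P_z$ is affine, and $W_1(P_z,P_{z'})=\|z-z'\|_1/D^2$.

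An $\ell_1$ ball of radius $r=D/(32e)$ has volume $(2r)^D/D!\le16^{-D}$. A maximal $r$-separated subset of the cube therefore has at least $16^D\ge n$ points. Take $n-2^D$ of them, together with the $2^D\le\sqrt n$ vertices of the cube.

Use the corresponding $P_z$ as latent and pre-treatment laws, with $\mathcal Z=[0,1]$. Each of the separated points gives an exact mixture of the vertex laws.

Each vertex is at distance less than $r/2$ from at most one separated point. So at least $n-2\sqrt n\ge n/2$ units are at $W_1$ distance at least $r/(2D^2)$ from every other unit. This gives $\beta_n\ge1/(64e\log n)$.

**Step 3: Bounded continuations.** For mixtures, let $\mathcal T_1$ be the flip, which sends $P$ to the law with quantile function $F_P$. It is an isometry into $\mathcal P_1([0,1])$, and
$$\mathcal T_1P_z=\frac1D\sum_k\delta_{(k-1+z_k)/D}.$$
On the interior of the $k$th interval, the distribution functions of these laws take only the values $(k-1)/D$ and $k/D$. The sign argument of Appendix B.3 then gives equality in Theorem 2.

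For quantile averages, take $\mathcal T_1$ to be the identity. The quantile functions of the $P_z$ have the same two-value property. ∎

### C.3 Proof of Theorem 6

**Step 1: A bound at one point of the strip.** For $y\in\{0,1\}^n$, put $e(y)=\sum_i|\tilde g_i(y_{-i})-y_i|$. This is zero when $y$ is constant.

Let $Z=\sum_hw(h)2^{-d(h,y)}$ and $\gamma(h)=w(h)2^{-d(h,y)}/Z$. The denominator in Algorithm 1 is at least $Z$. Deleting coordinate $i$ doubles the weight of each $h$ with $h_i\ne y_i$. So the ratio in the algorithm differs from $y_i$ by at most $2\gamma\{h:h_i\ne y_i\}$.

Summing over $i$ gives $2\mathbb E_\gamma d(h,y)$, and
$$\mathbb E_\gamma d(h,y)=-\log Z-\mathrm{KL}(\gamma\,\|\,w)\le-\log Z .$$
If $y$ is nonconstant, at most one $i$ has $y_{-i}$ constant, and that index adds at most $1$. Bounding $Z$ below by any one of its terms, we obtain
$$e(y)\le1+2\min_{h\in\mathcal H}\Big\{d(h,y)+\log\frac1{w(h)}\Big\}. \tag{10}$$

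**Step 2: Integration.** Put $k=d(\widetilde B_1,B_1)$, so that $\int_\Omega k=n\epsilon_1$ by (1). Put $\phi(v)=\min_{h\in\mathcal H}d(h,v)$. Each constant vector has $w$-mass at least $1/4$, and every $h\in\mathcal H$ has mass at least $1/(4n^2)$.

Where $B_1$ is constant, $e(\widetilde B_1)\le7k$. This is immediate if $k=0$, and otherwise (10) gives the bound $2k+5\le7k$.

The set where $B_1$ is nonconstant has area at most $\kappa$, by (2). On this set, (10) gives
$$e(\widetilde B_1)\le2k+2\phi(B_1)+4\log n+5 .$$

By Lemma 1 and the triangle inequality,
$$\sum_iW_1(\widehat P_i,P_{i1})\le\int_\Omega\big(e(\widetilde B_1)+k\big)\le8n\epsilon_1+2\int_\Omega\phi(B_1)+\kappa(4\log n+5). \tag{11}$$

**Step 3: Transfer to period 0.** The set $\mathcal H$ is closed under complementation and contains the constants, so (2) applies to $\phi$. On the unit square, compare $B_0(x,u)$ with $\widetilde B_0(\lfloor nx\rfloor/n,u)\in\mathcal H$. This gives
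$$\int_\Omega\phi(B_1)=\kappa\int_\Omega\phi(B_0)\le\kappa\sum_j\int_0^1\big|F_{P_{j0}}(x)-F_{\widetilde P_{j0}}(\lfloor nx\rfloor/n)\big|\,dx\le\kappa(n\epsilon_0+1).$$
The last inequality holds because rounding the argument changes a distribution function by at most $1/n$ in $L^1[0,1]$. Substitute into (11) and divide by $n$. ∎
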